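# MULTIVARIATE QUANTILES FROM DATA WITH MEASUREMENT ERRORS: OPTIMAL EXPONENTS UNDER A ONE-POINT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider Monge–Kantorovich quantiles in dimension $d\ge2$ when the data carry arbitrary errors of small average size $\eta$. The reference distribution has bounded support and a density that is continuous and positive at the level of interest. We assume that the quantile map is differentiable at this one level, with nonsingular derivative. We show that the largest possible change of the quantile is then of exact order $\eta^{1/(d+1)}$. Nothing is required of the distribution elsewhere, and for the usual reference distributions the result applies at almost every level of every absolutely continuous distribution. For these reference distributions, and if all moments are finite, the plug-in estimate from $n$ perturbed observations has an error of order at most $\eta^{1/(d+1)}+n^{-\gamma}$ for every $\gamma<1/d$. No estimate improves either exponent. The proof rests on a regularity estimate for the difference of two optimal transport maps, both of which may be discontinuous in every neighborhood of the level considered.

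*Key words and phrases:* Measurement errors, Monge–Ampère equation, multivariate quantiles, optimal transport, rate of convergence.

## 1. Introduction

Let $X$ be an $\mathbb R^d$-valued random variable with distribution $P$. Fix a reference distribution $\mu$ with bounded support and Lebesgue density $f$, and let $V$ have distribution $\mu$. By McCann (1995) there is a convex function $\varphi_P$, with $\mu$-almost everywhere unique gradient, such that $\nabla\varphi_P(V)$ has distribution $P$. The quantile set at level $u$ is the subdifferential
$$Q_P(u)=\partial\varphi_P(u).$$
For $d=1$ and $\mu$ uniform on $(0,1)$, this is the interval between the lower and the upper $u$-quantile. For $d\ge2$ it is the Monge–Kantorovich quantile of Chernozhukov et al. (2017) and Hallin et al. (2021). We call $\mu$ *standard* if it is uniform on a convex body, or if it is the spherical uniform distribution, whose density is proportional to $|x|^{1-d}$ on the unit ball.

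Let $X_1,X_2,\dots$ be independent copies of $X$. We observe only $\bar X_{1,n},\dots,\bar X_{n,n}$, and put
$$\eta_n=\frac1n\sum_{i=1}^n|X_i-\bar X_{i,n}|.\tag{1.1}$$
The errors may depend on the whole sample in any way, and $\eta_n$ is unknown. The plug-in estimate is any element of $Q_{\bar P_n}(u)$, where $\bar P_n$ is the empirical distribution of the observed data.

Hansmann and Kohler (2017) studied this problem for $d=1$. They obtained the rate $n^{-1/2}+\eta_n^{1/2}$ and showed that no estimate improves it. Their result needs only that the distribution function has a positive derivative at the quantile. A hypothesis at one point is natural on the line, where the quantile is found by counting observations on either side. For $d\ge2$ the quantile map solves a Monge–Ampère equation, so an error anywhere can move every quantile. It is then not clear that a condition at one point can determine the rate.

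Most quantitative results on transport maps concern integrated errors. For Lipschitz maps, $L_2$ bounds are given by Gigli (2011), Li and Nochetto (2021), and Manole et al. (2024). For irregular maps and their potentials, see Delalande and Mérigot (2023), Ford (2026), Letrouit and Manole (2026), OpenAI (2026), and Wang and Wang (2026). Monotonicity turns an integrated bound into a pointwise one, as in the local rates of Ghosal and Sen (2022), but at a price. A bound of order $\eta_n+n^{-2/d}$ on the integrated squared error gives only
$$\eta_n^{1/(d+2)}+n^{-2/(d(d+2))}\tag{1.2}$$
at a point.

The finer pointwise results known to us need regular data. Caja-Lopez, Delgadino, and Kitagawa (2026) treat regular densities. Goldman, Huesmann, and Otto (2021) assume that one marginal is Lebesgue measure and that the other is close to it on all scales considered. González-Sanz et al. (2026) derive the influence function for smooth positive densities on smooth convex supports. For such densities they conjecture an expansion of the empirical quantile at the scale $n^{-1/d}$, with a logarithmic factor if $d=2$.

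We show that one point suffices in every dimension $d\geq 2$. Our hypothesis is the following.

**(D)** The density $f$ is continuous and positive at $u$, $Q_P(u)=\{q\}$, and for a symmetric positive definite matrix $A$,
$$\sup_{y\in Q_P(x)}|y-q-A(x-u)|=o(|x-u|)\qquad(x\to u).$$

Under (D), perturbations of average size $\eta$ can move the quantile by exactly the order $\eta^{1/(d+1)}$ (Theorem 1). If $\mu$ is standard and all moments of $X$ are finite, (1.2) improves to
$$\eta_n^{1/(d+1)}+n^{-\gamma}\qquad\text{for every }\gamma<1/d$$
(Theorem 2). Both exponents are optimal among all estimates (Theorem 3). For $d=1$, the error exponent $1/(d+1)$ is that of Hansmann and Kohler.

The proof uses several known ideas. Harmonic approximation, iterated over scales, was developed for optimal transport by Goldman and Otto (2020) and Goldman, Huesmann, and Otto (2021). Blow-up at points of twice differentiability appears in Figalli and Kim (2010). The control of gradients by a duality gap in Lemma 1 is a local relative of Mérigot's coercivity estimate (see Wang and Wang (2026)). Lemma 2 is in the spirit of Carlier, Delalande, and Mérigot (2025), and Lemma 3 in that of Bouchitté, Jimenez, and Rajesh (2007).

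The new step is Lemma 4. The regularity arguments just cited compare one transport map with an affine map. Under (D), the distance of $Q_P$ from an affine map may decay arbitrarily slowly relative to the scale, and may far exceed the effect of the errors. We therefore show that the *difference* of two irregular potentials is almost harmonic, with an error that is small relative to that difference.

We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_d$ for the unit vectors, and $K_r=(-r,r)^d$. For distributions $P$ and $\nu$, $W_1(P,\nu)$ is the infimum of $\mathbf E|X-\bar X|$ over all couplings. It can be finite even if neither distribution has a mean. We take $\varphi_P$ lower semicontinuous and equal to $+\infty$ outside the convex hull $S$ of the support of $\mu$. It is finite in the interior of $S$, and $Q_P(u)$ does not depend on its choice if $f>0$ near $u$. From now on $d\ge2$.

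Section 2 states the results and Section 3 gives two applications. All remaining proofs are in the supplementary material, which follows Section 3.

## 2. Main results

### 2.1. Stability of the quantile

The largest effect of a perturbation of average size $\eta$ is
$$\omega(\eta)=\sup\{|y-q|:\ y\in Q_\nu(u),\ W_1(P,\nu)\le\eta\},$$
where $\nu$ ranges over all distributions on $\mathbb R^d$.

**Theorem 1.** *Assume (D). There are constants $c_1,c_2>0$, depending only on $d$, $A$ and $f(u)$, and a number $\eta_0=\eta_0(\mu,P,u)>0$, such that*
$$c_1\,\eta^{1/(d+1)}\le\omega(\eta)\le c_2\,\eta^{1/(d+1)}\qquad(0<\eta\le\eta_0).$$

**Corollary 1.** *Let $\mu$ be standard and let $P$ be any absolutely continuous distribution. Then (D), and hence the conclusion of Theorem 1, holds for $\mu$-almost every $u$.*

**Proof.** By Alexandrov's theorem (Villani (2009), Theorem 14.25), the expansion in (D) holds almost everywhere in the interior of $S$, with $A$ symmetric and positive semidefinite. If $g$ is the density of $P$, then $f(u)=g(q)\det A$ for $\mu$-almost every $u$ (Villani (2003), Theorem 4.8). Hence $\det A>0$ for these $u$. □

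**Remark 1.** Theorem 1 has no moment condition. Gaps in the support, atoms and heavy tails affect only the threshold $\eta_0$, and not the constants $c_1,c_2$. The proof gives the same upper bound for ranks, that is, for $|x-u|$ whenever $q\in Q_\nu(x)$.

### 2.2. Rate of convergence

**Theorem 2.** *Let $\mu$ be standard and assume (D). Suppose that $\mathbf E|X|^p<\infty$ for some $p\ge1$, and let*
$$0<\gamma<\frac1d\Big(1-\frac1{2p}\Big).$$
*There are constants $c_3,\eta_1>0$ for which the following holds with probability one. For all sufficiently large $n$, and simultaneously for all data $\bar X_{1,n},\dots,\bar X_{n,n}$ with $\eta_n\le\eta_1$,*
$$\sup_{y\in Q_{\bar P_n}(u)}|y-q|\le c_3\,\eta_n^{1/(d+1)}+n^{-\gamma}.$$
*If all moments of $X$ are finite, every $\gamma<1/d$ is allowed.*

We next ask whether another estimate can do better. Fix $u$ at which $f$ is continuous and positive. Let $\mathcal P$ be the class of absolutely continuous distributions with bounded support that satisfy (D) at $u$.

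**Theorem 3.** *Let $\hat q_n$ be any sequence of estimates, and let $a_n>0$ tend to zero.*

*(a) Suppose that $\hat q_n(X_1,\dots,X_n)\to q$ in probability for every $P\in\mathcal P$. Then for every $P\in\mathcal P$ there are $c>0$ and data with $\eta_n\to0$ almost surely such that*
$$\mathbf P\Big\{\eta_n\ge a_n\ \text{ and }\ |\hat q_n(\bar X_{1,n},\dots,\bar X_{n,n})-q|\ge c\,\eta_n^{1/(d+1)}\Big\}\to1.$$

*(b) There is $P\in\mathcal P$ for which $|\hat q_n(X_1,\dots,X_n)-q|$ is not $O_{\mathbf P}(a_nn^{-1/d})$.*

**Remark 2.** The error term of Theorem 2 is sharp up to a constant. When all moments are finite, the sampling term is sharp in the exponent only: a factor $n^{o(1)}$ is left open. Thus we confirm the exponent predicted by González-Sanz et al. (2026), but not their conjectured expansion. We do not know whether the moment condition in Theorem 2 can be dropped.

## 3. Application to irregular distributions and to residuals

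Let $\mu$ be standard, and let $P$ be uniform on $C^d$, where $C\subset[0,1]$ is a Cantor set of positive measure. The quantile map is not continuous on any ball in $S$. Otherwise the image of that ball would be a connected subset of $C^d$, hence an atom of $P$. Nevertheless, Corollary 1 and Theorem 2 give the rate $\eta_n^{1/(d+1)}+n^{-\gamma}$, for every $\gamma<1/d$, at almost every level.

Next, let $Z_i=m(t_i)+X_i$ be vector-valued responses, and let $\hat m$ be any estimate of $m$, possibly computed from the same data. The residuals $\bar X_{i,n}=Z_i-\hat m(t_i)$ satisfy (1.1) with
$$\eta_n=\frac1n\sum_{i=1}^n|\hat m(t_i)-m(t_i)|.$$
Under the assumptions of Theorem 2, a bound on this average error gives a rate for the quantiles of the noise. No sample splitting is needed.

## Supplementary Materials

### S.1. A deterministic bound

Put $\varphi_0=\varphi_P$ and $\varphi_1=\varphi_\nu$, and let $\psi_0,\psi_1$ be their convex conjugates. These are finite on $\mathbb R^d$, with subgradients in $S$. Define
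$$g_j(x,y)=\varphi_j(x)+\psi_j(y)-x\cdot y\ge0\qquad(j=0,1).$$
Then $g_j(x,y)=0$ if and only if $y\in\partial\varphi_j(x)$, or equivalently $x\in\partial\psi_j(y)$.

**Proposition 1.** *Assume (D) and let $0<\kappa<1/2$. There are a constant $C_1$ depending only on $d,\kappa,A,f(u)$, and constants $C_2,\xi_0>0$ depending also on $\mu,P,u$, with the following property. Let $\nu$ be a distribution, and let $V,V',Y_0$ be random vectors with*
$$V\sim\mu,\quad|V'-V|\le\delta,\quad Y_0\in\partial\varphi_0(V'),\quad W_1(\mathcal L(Y_0),\nu)\le\eta,\quad\mathbf E\,g_0(V,Y_0)\le\beta^2.$$
*If $\xi:=\sqrt\eta+\delta+\beta\le\xi_0$, then every $y\in\partial\varphi_1(u)$ satisfies*
$$|y-q|\le C_1\eta^{1/(d+1)}+C_2\,\xi^{1/(1+\kappa)}.$$
*The same bound holds for $|x-u|$ whenever $q\in\partial\varphi_1(x)$.*

The substitution $x\mapsto\lambda A^{1/2}(x-u)$, $y\mapsto\lambda A^{-1/2}(y-q)$, with $\lambda>0$, preserves gradients of convex functions. With a suitable $\lambda$ it gives
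$$u=q=0,\qquad A=\mathrm{Id},\qquad f(0)=1.\tag{S.1}$$
It changes distances and the functions $g_j$ by factors bounded in terms of $d$, $A$ and $f(u)$. We assume (S.1) until Proposition 1 is proved. In Sections S.1–S.3, $C$ denotes constants that depend only on $d$, and subscripts indicate further dependence.

Set
$$w=\varphi_1-\varphi_0,\qquad z=\psi_1-\psi_0,\qquad Y_1=\nabla\varphi_1(V),\qquad G=g_0(V,Y_0),$$
$$\Gamma(x)=g_0(x,\nabla\varphi_1(x)),\qquad\mathcal E(r)=\Big(r^{-d}\int_{K_r}\Gamma\,dx\Big)^{1/2}.$$
The function $\Gamma$ is defined almost everywhere in $S$. It replaces $|\nabla w|^2/2$, which it equals when $\varphi_0(x)=|x|^2/2$ on $\mathbb R^d$.

Since $Y_1\sim\nu$, every bounded Lipschitz function $\zeta$ satisfies
$$|\mathbf E\{\zeta(Y_0)-\zeta(Y_1)\}|\le\eta\operatorname{Lip}(\zeta).\tag{S.2}$$
The identity $z(y)+w(x)=g_1(x,y)-g_0(x,y)$ gives
$$z(Y_0)+w(V)\ge-G,\qquad z(Y_1)+w(V)=-\Gamma(V).\tag{S.3}$$
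The definition of $\psi_0$ gives, for all $x'$,
$$\Gamma(x)\ge\varphi_0(x)-\varphi_0(x')+\nabla\varphi_1(x)\cdot(x'-x).\tag{S.4}$$
Finally, by convexity,
$$G=\varphi_0(V)-\varphi_0(V')-Y_0\cdot(V-V')\le\delta\,|\nabla\varphi_0(V)-Y_0|.\tag{S.5}$$

**Lemma 1.** *Let $I$ be a segment parallel to $e_i$ in the interior of $S$, at almost every point of which $\varphi_1$ is differentiable. If the derivatives of $\varphi_0$ and $\varphi_1$ along $I$ lie in a common interval of length $L$, then*
$$\Big(\int_I|\partial_iw|\Big)^2\le4L\int_I\Gamma.$$

**Proof.** Identify $I$ with an interval, and let $a$ and $b$ be the nondecreasing derivatives of $\varphi_0$ and $\varphi_1$ along it. By (S.4), $\Gamma(t)\ge\int_t^{t'}(b(t)-a(s))\,ds$ for all $t'\in I$. Maximizing over $t'$ gives
$$\Gamma(t)\ge\int_{s\in I,\,s>t}(b(t)-a(s))_+\,ds+\int_{s\in I,\,s<t}(a(s)-b(t))_+\,ds,$$
because at most one of these two integrals is nonzero.

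Let $m_+(\lambda)$ and $m_-(\lambda)$ be the lengths of $\{a<\lambda<b\}$ and $\{b<\lambda<a\}$. For $t<s$, the inequalities $a(s)<\lambda<b(t)$ hold exactly when both $t$ and $s$ lie in the first set. The second set is treated in the same way. Fubini's theorem therefore yields
$$\int_I\Gamma\ge\frac12\int(m_+^2+m_-^2)\,d\lambda,\qquad\int_I|b-a|=\int(m_++m_-)\,d\lambda.$$
Both $m_+$ and $m_-$ vanish outside an interval of length $L$, so the Cauchy–Schwarz inequality finishes the proof. □

**Lemma 2.** *Let $\varphi$ be convex, $\delta>0$, $R=2\sqrt d\,\delta$, and*
$$D_i(x)=\delta^{-1}\{\varphi(x+Re_i)+\varphi(x-Re_i)-2\varphi(x)\}.$$
*If $\varphi$ is differentiable at $x$, $|x'-x|\le\delta$ and $y\in\partial\varphi(x')$, then $|y-\nabla\varphi(x)|\le\sum_iD_i(x)$. If $I$ is a segment parallel to $e_i$, and $\partial_i\varphi$ varies by at most $L$ on $I$ extended by $R$ at both ends, then $\int_ID_i\le4d\,\delta L$.*

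**Proof.** Let $b\ge0$ be $\varphi$ minus its tangent plane at $x$. Since $y-\nabla\varphi(x)\in\partial b(x')$, the number $\delta|y-\nabla\varphi(x)|$ is at most the supremum of $b$ over the ball of radius $2\delta$ about $x$. This ball lies in the convex hull of the points $x\pm Re_i$. The supremum is therefore at most
$$\sum_i\{b(x+Re_i)+b(x-Re_i)\}=\delta\sum_iD_i(x).$$
Along a line, $\delta D_i$ is the convolution of the measure $\partial_i^2\varphi$ with $(R-|t|)_+$. This kernel has integral $R^2$, which proves the second assertion. □

For $\delta=0$ we put $D_i=0$. In that case $Y_0=\nabla\varphi_0(V)$ almost surely.

### S.2. Passing from one scale to the next

For $0<\epsilon<1$, call a scale $r$ *$\epsilon$-good* if

(i) $|f-1|\le\epsilon$ on $K_r$, and $|y-x|\le\epsilon r$ for all $x\in K_r$ and $y\in\partial\varphi_0(x)$;

(ii) $\mathcal E(r)\le\epsilon r$, $\ \delta\le\epsilon r$, and $\eta\le r^{d+1}$.

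In the next two proofs we may take $r=1$. To see this, replace $\varphi_j$ by $r^{-2}\varphi_j(r\,\cdot)$, divide all random vectors by $r$, and multiply the underlying measure by $r^{-d}$. We keep the symbol $\mathbf E$ for the integral, since its total mass is not used. Then $f$, $\delta$, $\eta$ and $\mathcal E(t)$ become $f(r\,\cdot)$, $\delta/r$, $\eta/r^{d+1}$ and $\mathcal E(rt)/r$, and (S.2)–(S.5) remain valid.

**Lemma 3.** *There is a constant $C\ge1$ such that the following holds for all sufficiently small $\epsilon$, with $\sigma=C\epsilon^{2/(d+2)}$. If $r$ is $\epsilon$-good, $j\in\{0,1\}$ and $y\in\partial\varphi_j(x)$, then $|y-x|\le\sigma r$ provided that $x\in K_{r/2}$ or $y\in K_{r/4}$.*

**Proof.** Let $r=1$ and $t=\sigma/8$. We may assume $\epsilon\le t<1/32$. For $j=0$ and $x\in K_{1/2}$ the claim follows from (i).

Suppose that $x\in K_{1/2}$, $y\in\partial\varphi_1(x)$ and $|y-x|>8t$. Consider vectors $s$ with $t/2\le|s|\le t$ that make an angle of at most $\pi/3$ with $y-x$. For almost all such $s$, monotonicity of $\partial\varphi_1$ gives
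$$\nabla\varphi_1(x+s)\cdot s\ge y\cdot s\ge x\cdot s+4t|s|.$$
On the other hand, convexity and (i) give
$$\varphi_0(x+2s)-\varphi_0(x+s)\le(x+2s)\cdot s+t|s|\le x\cdot s+3t|s|.$$
By (S.4), $\Gamma(x+s)\ge t|s|\ge t^2/2$. Thus $\mathcal E(1)^2\ge c\,t^{d+2}$ with $c=c(d)>0$. This contradicts $\mathcal E(1)\le\epsilon$ if $C$ is large enough.

Now let $y\in K_{1/4}\cap\partial\varphi_j(x)$, and suppose that $|x-y|>\sigma$. Choose $x'$ strictly between $y$ and $x$ with $\sigma<|x'-y|<1/4$, and choose $y'\in\partial\varphi_j(x')$. As $x'\in K_{1/2}$, the first part gives $|y'-x'|\le\sigma$. Hence $(y'-y)\cdot(x-x')>0$, which contradicts monotonicity. □

**Lemma 4.** *For every $\kappa>0$ there are $\theta,\epsilon\in(0,1)$ and $C_\kappa$, depending only on $d$ and $\kappa$, such that every $\epsilon$-good scale $r$ satisfies*
$$\mathcal E(\theta r)\le\theta^{-\kappa}\mathcal E(r)+C_\kappa\big(\delta+\sqrt{\eta\,r^{1-d}}\big).$$

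**Proof.** Let $r=1$ and write $\mathcal E=\mathcal E(1)$. We choose $\theta\le1/16$ at the end, and after that $\epsilon$. Thus the number $\sigma\ge\epsilon\ge\delta$ of Lemma 3 may be assumed as small as we wish in terms of $d$ and $\theta$.

Put $J=K_{1/3}$. Lemma 3 has the following consequence:
$$\text{if }V\in J,\text{ then }|Y_0-V|\le2\sigma\text{ and }|Y_1-V|\le\sigma;\qquad\text{if }V\notin J,\text{ then }Y_0,Y_1\notin K_{1/4}.\tag{S.6}$$

Fix a smooth radial probability density $\varrho$ with compact support in the open unit ball. Put $\varrho_t=t^{-d}\varrho(\cdot/t)$ and $\bar w=w*\varrho_{1/8}$. By adding a constant to $\varphi_1$ we arrange that $\bar w(0)=0$.

*Step 1: Poincaré inequalities.* Let $H\subset K_{1/2}$ be an axis-parallel cube of side $s\ge\sigma$. For a segment $I$ crossing $H$ in direction $e_i$, put $v(I)=\int_I|\partial_iw|$. Lemma 3 allows us to apply Lemma 1 with $L=3s$. For almost every such segment,
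$$v(I)^2\le12s\int_I\Gamma.\tag{S.7}$$
The variance of $w$ on $I$ is at most $v(I)^2$. Tensorization of the variance (the Efron–Stein inequality) therefore gives
$$\int_H(w-w_H)^2\le Cs^2\int_H\Gamma,\tag{S.8}$$
where $w_H$ is the mean of $w$ over $H$.

Take $H=J$. Since $\bar w(0)=0$, we have $|w_J|\le C\int_J|w-w_J|$, and (S.8) yields $\int_Jw^2\le C\mathcal E^2$. On each segment across $J$,
$$M(I):=\sup_I|w|\le C\Big(\int_Iw^2\Big)^{1/2}+v(I).$$
Write $dI$ for integration over the segments across $J$ in one coordinate direction. We obtain
$$\int\{v(I)^2+M(I)^2\}\,dI\le C\mathcal E^2,\qquad\int_J|\nabla w|\le C\mathcal E.\tag{S.9}$$

*Step 2: Linearization.* Let $D_i$ be defined by Lemma 2 for $\varphi_0$, and put
$$N=\sum_{i=1}^d\big(\sigma|\partial_iw|+D_i\big).$$
By (i) and Lemma 2, $\int_ID_i\le C\delta$ on each segment across $J$ in direction $e_i$. The $i$th summand of $N$ thus has integral at most $\sigma v(I)+C\delta$ over that segment. From (S.9) and the Cauchy–Schwarz inequality,
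$$\int_JN\le C(\sigma\mathcal E+\delta),\qquad\int_J|w|\,N\le C\mathcal E(\sigma\mathcal E+\delta).\tag{S.10}$$
In the same way, (S.5) and Lemma 2 give
$$\mathbf E\{G\,1_{\{V\in J\}}\}\le C\delta^2.\tag{S.11}$$

Let $\chi\in C_c^\infty(K_{1/4})$. We have $Y_1-Y_0=\nabla w(V)+(\nabla\varphi_0(V)-Y_0)$. The mean value theorem, (S.6) and Lemma 2 therefore give
$$|\chi(Y_1)-\chi(Y_0)-\nabla\chi(V)\cdot\nabla w(V)|\le C\|\chi\|_{C^2}\,N(V)\,1_{\{V\in J\}}.$$
Integrate this inequality, once as it stands and once with the weight $|w(V)|$. Using $|f-1|\le\sigma$ on $J$ and (S.10), we get
$$\Big|\mathbf E\{\chi(Y_1)-\chi(Y_0)\}-\int\nabla\chi\cdot\nabla w\Big|\le C\|\chi\|_{C^2}(\sigma\mathcal E+\delta),\tag{S.12}$$
$$\Big|\mathbf E\{w(V)(\chi(Y_1)-\chi(Y_0))\}-\int w\,\nabla\chi\cdot\nabla w\Big|\le C\|\chi\|_{C^2}\,\mathcal E(\sigma\mathcal E+\delta).\tag{S.13}$$

*Step 3: An approximate mean value property.* Put $\tau=\theta^{1+d/2}$. The function $\varrho_\tau-\varrho_{1/8}$ is radial and has integral zero. It is therefore the Laplacian of a smooth radial function $\zeta$ with compact support in the open ball of radius $1/8$.

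For $x\in K_{1/8}$, apply (S.12) and (S.2) to $\chi=\zeta(\cdot-x)$. After an integration by parts,
$$|w*\varrho_\tau(x)-\bar w(x)|\le C_\theta(\sigma\mathcal E+\delta+\eta).$$
By (S.9), $|\nabla\bar w|\le C\mathcal E$ on $K_{1/8}$. Hence $|\bar w|\le C\theta\mathcal E$ on $K_{2\theta}$.

Cover $K_{1/8}$ by a grid of cubes of side $\tau\ge\sigma$, and apply (S.8) to the concentric cubes of side $3\tau$. These have bounded overlap, so
$$\int_{K_{1/8}}(w-w*\varrho_\tau)^2\le C\tau^2\mathcal E^2=C\theta^{d+2}\mathcal E^2.$$
The three bounds together give
$$\int_{K_{2\theta}}w^2\le C\theta^{d+2}\mathcal E^2+C_\theta(\sigma\mathcal E+\delta+\eta)^2.\tag{S.14}$$

*Step 4: A Caccioppoli inequality.* Choose $\chi\in C_c^\infty(K_{2\theta})$ with $0\le\chi\le1$, $\chi=1$ on $K_{3\theta/2}$, and $\|\chi\|_{C^2}\le C\theta^{-2}$.

We first bound the Lipschitz constant of $\chi z$. Let $y\in K_{1/4}$ and $x_j\in\partial\psi_j(y)$. Lemma 3 gives $|x_j-y|\le\sigma$, so $z$ is $2\sigma$-Lipschitz on $K_{1/4}$. The identity preceding (S.3) gives $-w(x_0)\le z(y)\le-w(x_1)$. Moreover $|w|\le C\sigma$ on $J$, since $|\nabla w|\le2\sigma$ there and $\bar w(0)=0$. Hence $\operatorname{Lip}(\chi z)\le C_\theta$.

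Multiply the two relations in (S.3) by $\chi(Y_0)$ and $\chi(Y_1)$, respectively, and subtract. This gives
$$\chi(Y_1)\Gamma(V)\le(\chi z)(Y_0)-(\chi z)(Y_1)+\chi(Y_0)G-w(V)\{\chi(Y_1)-\chi(Y_0)\}.$$
By (S.6), the integral of the left side is at least $\frac12\int_{K_\theta}\Gamma$. On the right side we use (S.2), (S.6), (S.11) and (S.13), together with
$$-\int w\,\nabla\chi\cdot\nabla w=\frac12\int w^2\,\Delta\chi.$$
We find
$$\int_{K_\theta}\Gamma\le C\theta^{-2}\int_{K_{2\theta}}w^2+C_\theta(\eta+\delta^2+\sigma\mathcal E^2+\delta\mathcal E).$$

Insert (S.14) and divide by $\theta^d$. Since $\eta\le1$, Young's inequality yields
$$\mathcal E(\theta)^2\le(C_0+C_\theta\sigma)\,\mathcal E^2+C_\theta(\delta^2+\eta),$$
where $C_0$ depends only on $d$. Choose $\theta$ with $C_0+1\le\theta^{-2\kappa}$. Then choose $\epsilon$ so small that $C_\theta\sigma\le1$ and all earlier smallness requirements hold. Taking square roots and undoing the scaling proves the lemma. □

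### S.3. Proof of Proposition 1

We first bound $\Gamma$ globally. The function $z$ is Lipschitz with constant $\operatorname{diam}S$, and (S.3) gives
$$z(Y_0)-z(Y_1)\ge\Gamma(V)-G.$$
Apply (S.2) to the truncation of $z$ at $\pm k$. The difference of the truncated values is at least $-G$. Letting $k\to\infty$, Fatou's lemma gives
$$\mathbf E\,\Gamma(V)\le\eta\operatorname{diam}S+\beta^2.\tag{S.15}$$
No moment of $P$ or $\nu$ is used here.

Take $\theta$ and $\epsilon$ from Lemma 4. By (D) and (S.1), there is $r_0\le1$ such that (i) holds for all $r\le r_0$. Below, $B$ and $B'$ denote constants that depend on $\mu,P,u,\kappa$. By (S.15), $\mathcal E(r_0)\le B\xi$.

Put $r_k=\theta^kr_0$. If $r_0,\dots,r_{k-1}$ are $\epsilon$-good, then Lemma 4 gives
$$\mathcal E(r_k)\le\theta^{-\kappa k}B\xi+C_\kappa\sum_{j<k}\theta^{-\kappa(k-1-j)}\Big(\delta+\sqrt{\eta\,r_j^{1-d}}\Big).$$
Since $\kappa<(d-1)/2$, the sum involving $\eta$ is dominated by its last term. After enlarging the constants,
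$$\mathcal E(r_k)\le C_\kappa\sqrt{\eta\,r_k^{1-d}}+B\,\xi\,r_k^{-\kappa},\tag{S.16}$$
with constants independent of $k$.

Set
$$h=C'_\kappa\,\eta^{1/(d+1)}+B'\xi^{1/(1+\kappa)}.$$
Choose $C'_\kappa$ and $B'$ so large that, for $h\le r_k\le1$, each term on the right of (S.16) is at most $\epsilon r_k/2$, and also $\delta\le\epsilon r_k$ and $\eta\le r_k^{d+1}$. Choose $\xi_0$ so that $h\le r_0$ whenever $\xi\le\xi_0$. By induction, every $r_k\ge h$ is $\epsilon$-good.

If $h>0$, apply Lemma 3 at the last such scale, which is less than $h/\theta$. It gives $|y|\le h/\theta$ for $y\in\partial\varphi_1(0)$, and $|x|\le h/\theta$ whenever $0\in\partial\varphi_1(x)$. If $h=0$, let $k\to\infty$ instead. □

### S.4. Proof of Theorem 1

For the upper bound, apply Proposition 1 with $V'=V$, $Y_0=\nabla\varphi_P(V)$, $\delta=\beta=0$ and $\kappa=1/4$. The second term is $C_2\eta^{2/5}$, which is $o(\eta^{1/(d+1)})$ because $d\ge2$.

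For the lower bound, assume (S.1). Then $\varphi_0(x)=\varphi_0(0)+|x|^2/2+o(|x|^2)$. For small $h>0$ let
$$\ell(x)=\varphi_0(0)+h^2+h\,e_1\cdot x+|x|^2/4.$$
On $5h\le|x|\le6h$ we have $\varphi_0-\ell\ge h^2/4-o(h^2)>0$. Hence the function $\varphi^{h}$, equal to $\max(\varphi_0,\ell)$ for $|x|<6h$ and to $\varphi_0$ for $|x|>5h$, is well defined and convex.

Let $P_h$ be the distribution of $\nabla\varphi^{h}(V)$. Near the origin, $\nabla\varphi^{h}(x)=he_1+x/2$. Thus $P_h$ satisfies (D), with quantile $q_h=he_1$. Furthermore,
$$|\nabla\varphi^{h}(V)-\nabla\varphi_0(V)|\le Ch\,1_{\{|V|\le6h\}},\qquad0<\mathbf E|\nabla\varphi^{h}(V)-\nabla\varphi_0(V)|\le Ch^{d+1},\tag{S.17}$$
with $C$ depending only on $d$. Therefore $\omega(Ch^{d+1})\ge h$ for all small $h$. □

### S.5. Proof of Theorem 2

After enlarging the probability space if necessary, write $X_i=\nabla\varphi_P(V_i)$ with independent $V_i\sim\mu$. Let $\mu_n$ be the empirical distribution of $V_1,\dots,V_n$.

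We use Theorem 1.1 of García Trillos and Slepčev (2015). It applies to a density bounded above and away from zero on a bounded connected Lipschitz domain. With probability $1-O(n^{-2})$, the distribution and its empirical measure can then be coupled with displacement at most $C(\log n)^{3/4}n^{-1/2}$ if $d=2$, and at most $C(\log n/n)^{1/d}$ if $d\ge3$.

This covers the uniform distribution on a convex body. It also covers the spherical uniform distribution, which is the image of the density proportional to $|x|^{1-d}$ on $\{1<|x|<2\}$ under the Lipschitz map $x\mapsto x-x/|x|$. By the Borel–Cantelli lemma, almost surely and for all large $n$, there is a coupling $V\sim\mu$, $V'\sim\mu_n$ with
$$|V-V'|\le\delta:=n^{-1/d}\log n.$$
Fix such a sample sequence for which $n^{-1}\sum_i|X_i|^p$ is also bounded. From now on expectations refer to the coupling, and constants may depend on the sequence.

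Put $Y_0=\nabla\varphi_P(V')$. Its distribution is the empirical distribution of $X_1,\dots,X_n$. Hence $W_1(\mathcal L(Y_0),\bar P_n)\le\eta_n$ for every choice of the observed data. It remains to bound $\mathbf EG$, which does not depend on those data.

Let $M=\delta^{-1/p}$. Let $\tilde\varphi$ be the supremum of the tangent planes of $\varphi_P$ at the points where $|\nabla\varphi_P|\le M$. This function is convex and $M$-Lipschitz on $\mathbb R^d$, and it has the same gradient as $\varphi_P$ at those points. Let $F$ be the event that both $|\nabla\varphi_P(V)|$ and $|Y_0|$ are at most $M$. Lemma 2, applied to $\tilde\varphi$, gives
$$\mathbf E\{|\nabla\varphi_P(V)-Y_0|\,1_F\}\le C\delta M\log(1/\delta).$$
For bounded $f$ this follows by integrating over lines, and the logarithm is not needed. For the spherical uniform distribution, consider a shell $t\le|x|\le2t$ with $t\ge\delta$. There $f\le Ct^{1-d}$, and each $D_i$ has Lebesgue integral at most $C\delta Mt^{d-1}$ over the shell. There are $O(\log(1/\delta))$ dyadic shells, and the remaining ball of radius $\delta$ contributes at most $2M\delta$.

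Outside $F$, the difference is at most twice the larger of the two norms, and that norm exceeds $M$. So
$$\mathbf E\{|\nabla\varphi_P(V)-Y_0|\,1_{F^c}\}\le2M^{1-p}\Big(\int|x|^p\,dP+\frac1n\sum_{i=1}^n|X_i|^p\Big).$$
By (S.5) we may therefore take $\beta^2=C\delta^{2-1/p}\log(1/\delta)$.

Choose $\kappa<1/2$ with $\gamma(1+\kappa)<(1-1/(2p))/d$. Then $(\delta+\beta)^{1/(1+\kappa)}=o(n^{-\gamma})$. Also $\eta_n^{1/(2+2\kappa)}\le\eta_n^{1/(d+1)}$ when $\eta_n\le1$. Proposition 1 with $\nu=\bar P_n$ now gives the assertion, with deterministic $c_3$ and $\eta_1$. □

### S.6. Proof of Theorem 3

*(a)* Let $P\in\mathcal P$, assume (S.1), and write $X_i=\nabla\varphi_P(V_i)$. Take $h_k\downarrow0$. The distributions $P_{h_k}$ of Section S.4 belong to $\mathcal P$, because $\nabla\varphi^{h_k}$ equals $\nabla\varphi_P$ or $\nabla\ell$ almost everywhere.

The variables $X_i^{(k)}=\nabla\varphi^{h_k}(V_i)$ form an exact sample from $P_{h_k}$. By consistency, the law of large numbers and (S.17), there are integers $n_1<n_2<\dots$ with the following property. For every $n\ge n_k$, with probability at least $1-1/k$,
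$$|\hat q_n(X_1^{(k)},\dots,X_n^{(k)})-q_{h_k}|\le\frac{h_k}2\quad\text{and}\quad a_n\le\frac1n\sum_{i=1}^n|X_i^{(k)}-X_i|\le2Ch_k^{d+1}.$$
Set $\bar X_{i,n}=X_i^{(k)}$ for $n_k\le n<n_{k+1}$. Then $\eta_n\le Ch_k\to0$ almost surely. On the event above, the estimation error is at least $h_k/2\ge c\,\eta_n^{1/(d+1)}$. Undoing the normalization changes only constants, which can be absorbed into $c$ and the arbitrary sequence $a_n$.

*(b)* Suppose that the error is $O_{\mathbf P}(a_nn^{-1/d})$ for every $P\in\mathcal P$. Fix a smooth function $b$ supported in the unit ball with $\nabla b(0)=e_1$. Put $\epsilon_k=c\,2^{-k}$, with $c>0$ so small that $\sum_k\epsilon_k\sup\|\nabla^2b\|\le1/2$.

For integers $n_1<n_2<\dots$ to be chosen, put $h_k=\epsilon_kn_k^{-1/d}$ and
$$\phi_k(x)=\frac{|x|^2}2+\sum_{j<k}\epsilon_jh_j^2\,b\Big(\frac{x-u}{h_j}\Big),\qquad k=1,2,\dots,\infty.$$
Each $\phi_k$ is $C^2$, with Hessian between $\frac12\mathrm{Id}$ and $\frac32\mathrm{Id}$. Hence the distribution $P^{(k)}$ of $\nabla\phi_k(V)$ belongs to $\mathcal P$. Its quantile is
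$$q^{(k)}=u+e_1\sum_{j<k}\epsilon_jh_j.$$

The distribution $P^{(k)}$ depends only on $n_1,\dots,n_{k-1}$. We can therefore choose $n_k$ inductively so that $a_{n_k}\le\epsilon_k^3$ and, under $P^{(k)}$,
$$|\hat q_{n_k}-q^{(k)}|\le\tfrac12\epsilon_k^2n_k^{-1/d}\tag{S.18}$$
with probability at least $3/4$.

The samples of size $n_k$ generated by $\nabla\phi_k$ and $\nabla\phi_\infty$ agree unless some $V_i$ lies within distance $h_k$ of $u$. That event has probability $O(n_kh_k^d)=O(\epsilon_k^d)$. For large $k$, (S.18) therefore has probability at least $1/2$ under $P^{(\infty)}$.

However, $|q^{(\infty)}-q^{(k)}|\ge\epsilon_kh_k=\epsilon_k^2n_k^{-1/d}$. Under $P^{(\infty)}$, the error at sample size $n_k$ is thus at least $a_{n_k}n_k^{-1/d}/(2\epsilon_k)$ with probability at least $1/2$. Since $\epsilon_k\to0$, this contradicts the assumed rate. □
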